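\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}

\title{A Short Regret Proof for Partially Observable\\ Contextual Bandits with Linear Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Bhatt, Koppel and Ganesh bound the regret of linear Thompson sampling, run on estimates of a latent context, by a term of order $\sqrt T$ up to logarithms plus $\sqrt{d\ln T}$ times the total estimation error. We revisit this theorem for the same model, algorithm and assumptions.
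(i) We give a short, self-contained proof that treats Thompson sampling as a perturbed greedy rule. It needs no optimism argument, no self-normalized inequality and no elliptical potential lemma.
(ii) The proof replaces the factor $\sqrt{d\ln T}$ by a constant that does not grow with the horizon.
(iii) We identify an invalid step in the original argument, and show by an example that any proof must use the context dynamics.
\end{abstract}

\section{Introduction}
This paper concerns bandits that must act on an estimate of the context. A trader choosing among strategies, for instance, sees a few market indicators and has to infer the state that determines the payoffs. An error in this inference is paid for twice. It can spoil the current decision, and it stays in the data from which later decisions are learned.

We work in the model of Zeng, Bhatt, Koppel and Ganesh \cite{zeng}. In rounds $t=1,\dots,T$, a latent context $x_t\in\mathbb{R}^d$ produces an observation $y_t\in\mathbb{R}^k$. The learner then plays an arm $a_t\in\{1,\dots,K\}$ and receives a reward $r_t$, where
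\begin{align}
x_{t+1}&=Dx_t+\epsilon_t, & \epsilon_t&\sim N(0,Q),\label{eq:transition}\\
y_t&=Ax_t+n_t, & n_t&\sim N(0,\Sigma),\label{eq:observation}\\
r_t&=x_t^\top\mu_{a_t}+\omega_t, & \omega_t&\sim N(0,\sigma^2).\label{eq:reward}
\end{align}
Each noise variable is independent of everything generated before it, and $Q$ is positive definite. The learner does not know $D$, $Q$ or the vectors $\mu_a\in\mathbb{R}^d$.

The main theorem of \cite{zeng} is a regret bound for \texttt{EMKF-Bandit}, which passes a filtered estimate $\hat x_t$ to Thompson sampling. Its proof follows Agrawal and Goyal \cite{agrawal}. It imports their per-round regret lemma, which rests on a lower bound for the probability of an optimistic sample and on a division of the arms into saturated and unsaturated ones. It also imports a self-normalized martingale inequality \cite{abbasi,agrawal} and an elliptical potential lemma \cite{auer}.

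\medskip\noindent\textbf{Main Contributions}: We prove the theorem without any of these results. One of its assumptions says that the Gram matrix of \emph{every} arm grows linearly, so there is no need to show that the algorithm explores. The regret in a round is at most twice the largest error in a sampled score, and the triangle inequality bounds that error.

One term needs care. A total context error $S$ leaves a bias of order $S/t$ in round $t$, and summing this gives $S\ln T$, which is too large. However, a bias of size $u$ matters only when two arms are within $u$ of each other, and the noise in \eqref{eq:transition} gives this probability $O(u)$. The cost therefore decays like $(S/t)^2$ once $t$ exceeds $S$, and its sum is $O(S)$. This also closes a gap in \cite{zeng}, described in Section~\ref{sec:regret}. The whole proof is in Appendices~\ref{app:prelim} and~\ref{app:proof}.

\medskip\noindent\textbf{Most Relevant Works}: Apart from \cite{zeng}, the closest work is that of Bogunovic, Losalka, Krause and Scarlett \cite[Theorem~5]{bogunovic}, which builds on Kannan et al.\ \cite{kannan}. They use linear growth of the Gram matrix to show that the greedy rule pays $O(S\ln T)$ for reward corruptions of total size $S$. Our Propositions~\ref{prop:estimate} and~\ref{prop:instant} adapt their argument, with the context error acting as the corruption.

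The idea that rare near-ties make regret quadratic in the estimation error is the margin argument used by Goldenshluger and Zeevi \cite{goldenshluger} and by Bastani, Bayati and Khosravi \cite{bastani}. Park and Faradonbeh \cite{park} combine it with eigenvalue growth to analyze Thompson sampling for independent, partially observed contexts, against a benchmark that sees only the observations. Zhang and Wang \cite{zhang} obtain an $O(S)$ corruption term under a margin condition, for i.i.d.\ contexts and an algorithm that knows $S$. Our contribution is to see that these ideas suffice for the theorem of \cite{zeng}. The dynamics supply the margin condition, and the resulting bound does not depend on the distances between the $\mu_a$.

\medskip\noindent\textbf{Other Related Literature}: Nelson et al.\ \cite{nelson} and Li and Stoltz \cite{li} study contextual bandits driven by a finite hidden Markov chain. The latter give a direct analysis of LinUCB on estimated beliefs. Their model, algorithm and benchmark differ from those considered here.

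\section{EMKF-Bandit Framework}
In \cite{zeng}, $\hat x_t$ is the output of a Kalman filter whose parameters are periodically refitted by expectation-maximization. The theorem there is meant to cover other estimators too, and our proof uses no property of the filter. We allow $\hat x_t$ to be any function of the earlier rounds and of $(x_t,y_t)$. Algorithm~\ref{alg:main} gives the procedure, with the recursive updates of \cite{zeng} written as sums.

\begin{algorithm}[ht]
\caption{\texttt{EMKF-Bandit} with Thompson sampling \cite{zeng}, for a general estimator}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Receive $y_t$ and form the estimate $\hat x_t$.
\STATE For each arm $a$, let
\[
\hat B_a(t)=I+\sum_{s<t:\,a_s=a}\hat x_s\hat x_s^\top,\qquad
\hat\mu_a(t)=\hat B_a^{-1}(t)\sum_{s<t:\,a_s=a}\hat x_sr_s .
\]
\STATE For each arm $a$, draw $\tilde\mu_a(t)\sim N\big(\hat\mu_a(t),v_t^2\hat B_a^{-1}(t)\big)$.
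\STATE Play $a_t\in\argmax_a\hat x_t^\top\tilde\mu_a(t)$ and receive $r_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}
The benchmark is the best arm for the true context:
\[
\Delta_a(t)=\max_{a'}x_t^\top\mu_{a'}-x_t^\top\mu_a,\qquad
\Rcal(T)=\sum_{t=1}^T\Delta_{a_t}(t).
\]
Throughout, $K,T\ge2$ and $\delta\in(0,1)$. The assumptions are those of \cite{zeng}.
\begin{itemize}
\item[\textbf{A1}] $\|\mu_a\|\le M_1$ for every arm $a$.
\item[\textbf{A2}] $\|x_t\|\le M_2$ and $\|\hat x_t\|\le M_2$ for every $t\le T$.
\item[\textbf{A3}] For some constant $b=b^\delta$ and each $t\le T$, the inequality $\max_a\|\hat B_a^{-1}(t)\|\le b/t$ fails with probability at most $\delta/(2t^2)$.
\end{itemize}
Gaussian vectors are unbounded, so \textbf{A2} is a condition on the realized trajectory. Accordingly, the theorem says that the event on which \textbf{A2} holds and the bound fails has probability at most $\delta$. We never condition on \textbf{A2} or on the events in \textbf{A3}.

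\begin{thm}\label{thm:main}
Let $\varepsilon_t=x_t-\hat x_t$ and $\rho=\max\{1,M_2/\sqrt{\lambda_{\min}(Q)}\}$. Assume \textbf{A1}--\textbf{A3} and run Algorithm~\ref{alg:main} with $v_t=\sigma\sqrt{9d\ln(t/\delta)}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Rcal(T)\le C\Big(d\sqrt{T\ln(K)\ln(T/\delta)}+\min\{\ln T,\,1+\ln\rho\}\sum_{t=1}^T\|\varepsilon_t\|\Big),
\end{equation}
where $C$ depends only on $\sigma,M_1,M_2$ and $b$. In particular, as asserted in \cite[Theorem~1]{zeng},
\begin{equation}\label{eq:target}
\Rcal(T)=O\Big(d^{3/2}\sqrt{T\ln K}\,\big(\ln T+\sqrt{\ln(T)\ln(1/\delta)}\,\big)+\sqrt{d\ln T}\sum_{t=1}^T\|\varepsilon_t\|\Big).
\end{equation}
\end{thm}

As in \cite{zeng}, the $O(\cdot)$ treats $\sigma,M_1,M_2,b$ as constants; inequality \eqref{eq:explicit} gives the explicit dependence. Since \textbf{A3} forces $b\ge Kd/(2M_2^2)$ for large $T$, we do not count the smaller power of $d$ in \eqref{eq:main} as an improvement.

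For a fixed $Q$, the bound \eqref{eq:target} holds for all $T\ge2$, with a factor $1+\ln\rho$ in the constant of its second term. Once $d\ln T\ge(\ln\rho)^2$, this factor is absorbed by $\sqrt{d\ln T}$ and the constant does not depend on $Q$. For shorter horizons, the coefficient that we prove uniformly in $Q$ is $\ln T$.

The argument in \cite{zeng} never uses \eqref{eq:transition}, and it has a gap. Its last step takes a confidence width $g_t$ to be at most $g_T$. That width contains $t^{-1/2}\sum_{s\le t}\|\varepsilon_s\|$, which can be much larger at an intermediate time than at time $T$. Appendix~\ref{app:example} shows that \eqref{eq:target} is in fact false for general contexts satisfying \textbf{A1}--\textbf{A3}, so some use of the dynamics is necessary.

The theorem makes no claim that the errors are small. Suppose that $k<d$ and that $\hat x_t$ uses only observed data. The component of $\epsilon_{t-1}$ along $\ker A$ is then unseen, so $\E\|\varepsilon_t\|\ge\sqrt{2\lambda_{\min}(Q)/\pi}$ for $t\ge2$, and the bound controls the regret per round. Our proof does not exploit this error floor, and it applies equally to estimators with side information whose errors vanish.

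\begin{thebibliography}{99}
\bibitem{zeng} S.~Zeng, S.~Bhatt, A.~Koppel, and S.~Ganesh, ``Partially observable contextual bandits with linear payoffs,'' arXiv:2409.11521, 2024.
\bibitem{agrawal} S.~Agrawal and N.~Goyal, ``Thompson sampling for contextual bandits with linear payoffs,'' in \emph{ICML}, 2013. arXiv:1209.3352.
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{auer} P.~Auer, ``Using confidence bounds for exploitation-exploration trade-offs,'' \emph{Journal of Machine Learning Research}, vol.~3, pp.~397--422, 2002.
\bibitem{bogunovic} I.~Bogunovic, A.~Losalka, A.~Krause, and J.~Scarlett, ``Stochastic linear bandits robust to adversarial attacks,'' in \emph{AISTATS}, 2021. arXiv:2007.03285.
\bibitem{kannan} S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S.~Wu, ``A smoothed analysis of the greedy algorithm for the linear contextual bandit problem,'' in \emph{NeurIPS}, 2018. arXiv:1801.03423.
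\bibitem{goldenshluger} A.~Goldenshluger and A.~Zeevi, ``A linear response bandit problem,'' \emph{Stochastic Systems}, vol.~3, no.~1, pp.~230--261, 2013.
\bibitem{bastani} H.~Bastani, M.~Bayati, and K.~Khosravi, ``Mostly exploration-free algorithms for contextual bandits,'' \emph{Management Science}, 2021. arXiv:1704.09011.
\bibitem{park} H.~Park and M.~K.~S.~Faradonbeh, ``Thompson sampling in partially observable contextual bandits,'' arXiv:2402.10289, 2024.
\bibitem{zhang} Q.~Zhang and W.~Wang, ``Attack-resistant uniform fairness for linear and smooth contextual bandits,'' arXiv:2602.04125, 2026.
\bibitem{nelson} E.~Nelson, D.~Bhattacharjya, T.~Gao, M.~Liu, D.~Bouneffouf, and P.~Poupart, ``Linearizing contextual bandits with latent state dynamics,'' in \emph{UAI}, 2022.
\bibitem{li} Z.~Li and G.~Stoltz, ``A direct approach for handling contextual bandits with latent state dynamics,'' arXiv:2604.08149, 2026.
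\bibitem{wei} C.-Y.~Wei, C.~Dann, and J.~Zimmert, ``A model selection approach for corruption robust reinforcement learning,'' arXiv:2110.03580, 2021.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}
Let $\E_t$ denote expectation given everything, latent or observed, from rounds $1,\dots,t-1$. We use two textbook facts.

\begin{lemma}\label{lem:markov}
If $W_t$ is determined by rounds $1,\dots,t$ and $\E_te^{W_t}\le1$, then $\mathbb{P}(\sum_{t\le n}W_t>\ell)\le e^{-\ell}$ for any fixed $n$ and $\ell$.
\end{lemma}
\begin{proof}
The tower rule gives $\E\exp(\sum_{t\le n}W_t)\le1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:max}
If $Z$ is the largest absolute value of $K$ standard normal variables, then $\E Z\le\sqrt{2\ln(2K)}$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $e^{\lambda\E Z}\le\E e^{\lambda Z}\le2Ke^{\lambda^2/2}$. Take $\lambda=\sqrt{2\ln(2K)}$.
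\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Write $S_t=\sum_{s\le t}\|\varepsilon_s\|$, $\ell=\ln(24dKT/\delta)$ and $H=2M_1M_2$. Under \textbf{A1} and \textbf{A2}, every gap $\Delta_a(t)$ is at most $H$.

\subsection{Estimated Deviation}
We first split the error of the least squares estimate into regularization, reward noise and context error.

\begin{proposition}\label{prop:estimate}
Let $\Gcal$ be the event that \textbf{A2} holds and that, for all $a$ and $t\le T$,
\[
\|\hat B_a^{-1}(t)\|\le\frac bt,\qquad
\|\hat\mu_a(t)-\mu_a\|\le\frac bt\Big(M_1+\sigma M_2\sqrt{2dt\ell}+M_1M_2S_{t-1}\Big).
\]
The probability that \textbf{A2} holds and $\Gcal$ fails is at most $11\delta/12$.
\end{proposition}
\begin{proof}
When $a_s=a$ we have $r_s=\hat x_s^\top\mu_a+\varepsilon_s^\top\mu_a+\omega_s$. Hence
\begin{equation}\label{eq:ridge}
\hat B_a(t)\big(\hat\mu_a(t)-\mu_a\big)=-\mu_a+\xi_a(t)+\sum_{s<t:\,a_s=a}\hat x_s\varepsilon_s^\top\mu_a,
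\qquad \xi_a(t)=\sum_{s<t:\,a_s=a}\hat x_s\omega_s .
\end{equation}
Under \textbf{A2}, the first and third terms have norms at most $M_1$ and $M_1M_2S_{t-1}$.

For the second term, fix $a$, $t$ and a signed coordinate vector $u$. Put $m_s=u^\top\hat x_s\1(a_s=a)$ and $\lambda=\sqrt{2\ell/t}/(\sigma M_2)$. Since $m_s$ is determined before $\omega_s$ is drawn, Lemma~\ref{lem:markov} applies to $W_s=\lambda m_s\omega_s-\lambda^2\sigma^2m_s^2/2$. So, outside an event of probability at most $e^{-\ell}$, \textbf{A2} implies
\[
u^\top\xi_a(t)\le\frac\ell\lambda+\frac{\lambda\sigma^2M_2^2t}{2}=\sigma M_2\sqrt{2t\ell}.
\]
A union bound over the $2dKT$ triples $(a,t,u)$ costs $\delta/12$ and gives
\begin{equation}\label{eq:noise}
\|\xi_a(t)\|\le\sigma M_2\sqrt{2dt\ell}\qquad\text{for all $a$ and $t\le T$.}
\end{equation}
The failure probabilities in \textbf{A3} add up to at most $\pi^2\delta/12<10\delta/12$. Multiplying \eqref{eq:ridge} by $\hat B_a^{-1}(t)$ completes the proof.
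\end{proof}

\subsection{Instantaneous Regret Bound}
The score of arm $a$ is $\theta_a(t)=\hat x_t^\top\tilde\mu_a(t)$. By the sampling rule,
\begin{equation}\label{eq:score}
\theta_a(t)-x_t^\top\mu_a=-\varepsilon_t^\top\mu_a+\hat x_t^\top\big(\hat\mu_a(t)-\mu_a\big)+v_t\sqrt{\hat x_t^\top\hat B_a^{-1}(t)\hat x_t}\;Z_{a,t},
\end{equation}
where $Z_{a,t}$ is standard normal given the earlier rounds. Let $Z_t=\max_a|Z_{a,t}|$ and
\[
c=2\Big(M_1+bM_2(M_1+\sqrt2\,\sigma M_2)+\sqrt b\,M_2+bM_1M_2^2\Big).
\]

\begin{proposition}\label{prop:instant}
On $\Gcal$, for every $t\le T$,
\[
\Delta_{a_t}(t)\le c\,\max\Big\{\|\varepsilon_t\|,\ \sqrt{\frac{d\ell}{t}},\ \frac{v_tZ_t}{\sqrt t},\ \frac{S_{t-1}}{t}\Big\}.
\]
\end{proposition}
\begin{proof}
The arm $a_t$ has the largest score, so $\Delta_{a_t}(t)\le2\max_a|\theta_a(t)-x_t^\top\mu_a|$. By \eqref{eq:score}, the definition of $\Gcal$ and $1/t\le\sqrt{d\ell/t}$, this maximum is at most
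\[
M_1\|\varepsilon_t\|+bM_2(M_1+\sqrt2\,\sigma M_2)\sqrt{\frac{d\ell}{t}}+\sqrt b\,M_2\frac{v_tZ_t}{\sqrt t}+bM_1M_2^2\frac{S_{t-1}}{t}.\qedhere
\]
\end{proof}

\subsection{Near-Ties}
When the last term in Proposition~\ref{prop:instant} is the largest, the regret is a gap between two arms of size at most $cS_{t-1}/t$. Under \textbf{A2}, every such gap is at most
\[
U_t=\max_wU_{t,w},\qquad
U_{t,w}=|x_t^\top w|\;\1\Big(|x_t^\top w|\le\min\{M_2\|w\|,\ cS_{t-1}/t\}\Big),
\]
where $w$ ranges over the differences $\mu_a-\mu_{a'}$ with $a<a'$.

\begin{proposition}\label{prop:ties}
Almost surely, $\sum_{t\le T}\E_tU_t\le cS_T\min\big\{\ln T,\ \binom K2(2+\ln\rho)\big\}$.
\end{proposition}
\begin{proof}
The threshold $u_t=cS_{t-1}/t$ is determined by the earlier rounds. It satisfies $u_1=0$ and $u_t\le L/t$, where $L=cS_T$. As $\E_tU_t\le u_t$, the first bound follows from $\sum_{t=2}^T1/t\le\ln T$.

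For the second, fix $w\ne0$ and let $G=M_2\|w\|$. By \eqref{eq:transition}, for $t\ge2$ the variable $x_t^\top w$ is conditionally Gaussian with standard deviation $\sqrt{w^\top Qw}\ge G/\rho$. Its density is therefore at most $\rho/(2G)$, so it lies in $[-u_t,u_t]$ with conditional probability at most $\rho u_t/G$. Thus $\E_tU_{t,w}\le\min\{G,u_t,\rho u_t^2/G\}$. Now use $u_t\le L/t$ and compare the sum with the integral of a nonincreasing function:
\[
\sum_{t\le T}\E_tU_{t,w}\le\int_0^\infty\min\Big\{G,\ \frac Lt,\ \frac{\rho L^2}{Gt^2}\Big\}\,dt=L+L\ln\rho+L.
\]
The three pieces of the integral meet at $t=L/G$ and $t=\rho L/G$. Sum over $w$.
\end{proof}

\subsection{Total Regret Bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $Y_t=\min\{H,\ cv_tZ_t/\sqrt t+U_t\}$ on the whole probability space. On $\Gcal$, Proposition~\ref{prop:instant} and $\Delta_{a_t}(t)\le H$ give
\begin{equation}\label{eq:split}
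\Delta_{a_t}(t)\le c\|\varepsilon_t\|+c\sqrt{d\ell/t}+Y_t .
\end{equation}
Since $e^y\le1+2y$ on $[0,1]$, we have $\E_te^{Y_t/H}\le e^{2\E_tY_t/H}$. Lemma~\ref{lem:markov} with $W_t=(Y_t-2\E_tY_t)/H$ shows that
\[
\sum_{t\le T}Y_t\le2\sum_{t\le T}\E_tY_t+H\ell,
\]
except with probability $e^{-\ell}\le\delta/12$. Sum \eqref{eq:split}, bound $\sum_t\E_tY_t$ by Lemma~\ref{lem:max} and Proposition~\ref{prop:ties}, and use $v_t\le v_T$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Outside an event of probability at most $\delta$, \textbf{A2} implies both $\Gcal$ and
\begin{equation}\label{eq:explicit}
\Rcal(T)\le2c\sqrt{dT\ell}+4cv_T\sqrt{2T\ln(2K)}+H\ell+cS_T\Big(1+\min\{2\ln T,\ K^2(2+\ln\rho)\}\Big).
\end{equation}

It remains to simplify. We may assume $T\ge2b$, since otherwise $\Rcal(T)\le2bH$. On $\Gcal$ we then have
\[
\frac{KdT}{b}\le\sum_a\tr\hat B_a(T)\le Kd+TM_2^2\le\frac{KdT}{2b}+TM_2^2,
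\]
so $K\le2bM_2^2$ and the factor $K^2$ can be absorbed in $C$. Because $\Rcal(T)\le HT$, the term $H\ell$ can be replaced by $H\min\{\ell,T\}\le H\sqrt{T\ell}$. Substituting $v_T$ and $\ell=O(d\ln(K)\ln(T/\delta))$ now gives \eqref{eq:main}. Finally, \eqref{eq:target} follows from $\sqrt{\ln(T/\delta)}\le\sqrt{\ln T}+\sqrt{\ln(1/\delta)}$ and $\ln T\ge\ln2$.
\end{proof}

\section{Necessity of the Context Dynamics}\label{app:example}
This appendix is not used in the proof of Theorem~\ref{thm:main}. The example plants errors early and presents small gaps later, in the spirit of \cite[Appendix~B]{wei}. Random signs keep both arms in use, as symmetric contexts do in \cite{bastani}.

\begin{proposition}
Fix $\delta\in(0,1)$ and $\sigma>0$, let $d=K=2$, and drop the requirement \eqref{eq:transition}. For all large $T$ there are contexts and estimates that satisfy \textbf{A1}--\textbf{A3} with constants independent of $T$, for which $S_T=\Theta(T^{3/4})$ and, with probability tending to one, $\Rcal(T)=\Omega(T^{3/4}\ln T)$. In particular, \eqref{eq:target} fails for them.
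\end{proposition}
\begin{proof}
Let $e_1,e_2$ be the standard basis, $\mu_1=e_1$ and $\mu_2=0$. Put $N=2\lceil T^{3/4}\rceil$ and $\eta_t=\gamma N/t$, with $\gamma\in(0,1)$ chosen below. With independent uniform signs $\zeta_t$, set $x_t=\zeta_tp_t$ and $\hat x_t=\zeta_t\hat p_t$, where
\[
(p_t,\hat p_t)=
\begin{cases}
(e_1,\ e_1), & t\text{ odd},\\
(e_1+e_2,\ e_2), & t\text{ even},\ t\le N,\\
(e_2-\eta_te_1,\ e_2-\eta_te_1), & t\text{ even},\ t>N.
\end{cases}
\]
Then \textbf{A1} and \textbf{A2} hold with $M_1=1$ and $M_2=\sqrt2$, and $S_T=N/2$.

Flipping $\zeta_t$ flips $a_t$, so the actions are independent and uniform. If rounds $2j-1$ and $2j$ both go to arm $a$, they add to $\hat B_a$ a matrix with determinant $1$ and trace at most $3$, whose eigenvalues are therefore at least $1/3$. By Hoeffding's inequality, each arm receives at least $t/10$ such pairs before time $t$, except with probability $e^{-\Omega(t)}$. Since also $\hat B_a(t)\succeq I$, \textbf{A3} holds with some $b\ge30$ that depends only on $\delta$. Choose $\gamma=1/(2b)$.

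With probability tending to one, the following hold together. Arm~1 is played in $n\ge N/5$ of the even rounds up to $N$. For both arms and all $N<t\le T$, we have $\|\hat B_a^{-1}(t)\|\le b/t$, $\|\xi_a(t)\|=O(\sqrt{t\ln T})$ and $Z_t=O(\sqrt{\ln T})$. These follow from Hoeffding's inequality, from \eqref{eq:noise} with $1/T$ in place of $\delta$, and from the Gaussian tail bound. For even $t>N$,
\[
\hat p_t^\top\hat B_1^{-1}(t)e_2\ge\frac1{e_2^\top\hat B_1(t)e_2}-\frac{\gamma b}{t}\ge\frac1{2t}.
\]
The last sum in \eqref{eq:ridge} that involves $\varepsilon_s$ equals $ne_2$ for arm~1 and vanishes for arm~2. So \eqref{eq:ridge} and \eqref{eq:score} give
\[
\hat p_t^\top\big(\tilde\mu_1(t)-\tilde\mu_2(t)\big)\ge-\frac{\gamma N}{t}+\frac{N}{10t}-O\Big(\frac{\ln T}{\sqrt t}\Big)>0
\]
for large $T$, whereas $p_t^\top(\mu_1-\mu_2)=-\eta_t<0$. Whatever the sign $\zeta_t$, the algorithm plays the wrong arm and loses $\eta_t$. Summing over even $t\in(N,T]$ gives $\Rcal(T)=\Omega(N\ln(T/N))=\Omega(T^{3/4}\ln T)$.
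\end{proof}

\end{document}
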